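# A Sphere Theorem for V-Prox-Regular Manifolds under Typical Uniformly Convex Norms

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we ask which manifolds can be uniformly V-prox-regular. We consider the norms on $\mathbf R^n$ or $\ell_2$ whose squares have the Hilbertian second differences up to a prescribed, slowly growing, unbounded factor. For a logarithmic factor, these norms are $p$-uniformly convex and $q$-uniformly smooth for all $p>2>q>1$. For a Baire typical norm in such a class we prove two results. In $\mathbf R^n$, every compact connected uniformly V-prox-regular manifold of positive dimension and without boundary is homeomorphic to a sphere. In $\mathbf R^n$ and $\ell_2$, every closed connected uniformly V-prox-regular $C^1$ submanifold of finite codimension and dimension at least three is a manifold of revolution. The sphere theorem fails when the factor is bounded.

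## 1. Introduction

Let $X$ be a reflexive smooth Banach space with normalised duality mapping $J$, and put $V(x^*,x)=\|x^*\|^2-2\langle x^*,x\rangle+\|x\|^2$. The V-proximal normal cone $N^\pi(S;x)$ of a closed set $S$ at $x\in S$ consists of the $x^*$ such that $\langle x^*,y-x\rangle\le\sigma V(Jx,y)$ for some $\sigma>0$ and all $y\in S$ near $x$ (see [1]). Following [2], $S$ is *uniformly V-prox-regular* if, for some $r>0$,

$$\langle x^*,y-x\rangle\le\frac{\|x^*\|}{2r}V(Jx,y),\qquad\forall x,y\in S,\ \forall x^*\in N^\pi(S;x).\tag{1}$$

Bounkhel and Bounekhel [3] use such sets as constraints in nonconvex quasi-variational problems. The simplest of these, for an operator $T:X\to X^*$, reads

$$\text{Find }\bar x\in S\quad\text{such that}\quad -T(\bar x)\in N^\pi(S;\bar x).\tag{NVP}$$

In Hilbert spaces, many basic nonconvex constraint sets are given by equations: tori, orthogonal groups, Stiefel manifolds. We ask whether they have counterparts in the $p$-uniformly convex and $q$-uniformly smooth spaces considered in [3]. *Which manifolds occur, at least up to homeomorphism, as uniformly V-prox-regular sets?* The following facts bear on this question.

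(1) If $X$ is a Hilbert space, then (1) defines the sets of positive reach of Federer [4], also called uniformly prox-regular sets [5]. Every compact $C^2$ submanifold is of this kind. Conversely, a topological manifold of positive reach in $\mathbf R^n$ is a $C^{1,1}$ submanifold (see Lytchak [6]).

(2) If $X$ is uniformly smooth and 2-uniformly convex, then $V(Jx,y)\ge c\|x-y\|^2$. Again every compact $C^2$ submanifold satisfies (1).

(3) Most convex surfaces have zero curvature almost everywhere (Zamfirescu [7]), so a *given* curved manifold should not be expected to satisfy (1) for a general norm. This does not settle the question, because the manifold can be adapted to the norm. For instance, the unit sphere of any uniformly smooth space satisfies (1), since $2\langle Jx,y-x\rangle=-V(Jx,y)$ on it.

(4) The closest rigidity results we know concern Minkowski summands. Polytopes with triangular 2-faces are indecomposable (see Shephard [8]), and so are most convex bodies in dimension at least three [9, Section 3.2]. Johansen [10] and Bronshtein [11] proved the related density of extremal convex functions. These results concern functions on a fixed flat domain. Here the domain is an unknown curved manifold, of any codimension, which depends on the norm.

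Our objective is to show that (2) is sharp in a strong sense. We allow an arbitrarily slow but unbounded loss in the Hilbertian convexity and smoothness inequalities. For a typical such norm on $\mathbf R^n$, the only compact connected manifolds of positive dimension that remain are spheres (Theorem 6). In dimension at least three and finite codimension we also determine their shape, both in $\mathbf R^n$ and in $\ell_2$ (Theorem 7 and Proposition 9). Nonconvex V-prox-regular sets are nevertheless plentiful: every compact smooth domain in $\mathbf R^n$ is homeomorphic to one (Proposition 10). Thus solid tori occur, while tori do not.

## 2. Preliminaries

From now on $X$ is $\mathbf R^n$ with $n\ge3$, or $\ell_2$. We denote its Hilbert norm by $|\cdot|$ and identify $X^*$ with $X$. Distances, gradients and orthogonality refer to $|\cdot|$. In $\ell_2$, $F_n$ is the span of the first $n$ basis vectors. If $X=\mathbf R^n$, we put $F_n=X$. Manifolds have no boundary unless stated otherwise, and "closed" means closed as a subset of $X$.

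For an equivalent norm $\rho=\|\cdot\|$ we put $\phi=\rho^2/2$ and
$$\Delta_v\phi(x)=\phi(x+v)+\phi(x-v)-2\phi(x).$$

**Definition 1.** A *gauge* is a continuous nondecreasing function $\omega:[0,\infty)\to(1,\infty)$ such that $t^{-1/4}(\omega(t)-1)$ is nonincreasing. We denote by $\mathcal N_\omega(X)$ the set of norms satisfying

$$\frac{|v|^2}{\omega(|x|/|v|)}\le\Delta_v\phi(x)\le\omega(|x|/|v|)\,|v|^2,\qquad\forall x\in X,\ \forall v\ne0.\tag{2}$$

Taking $x=0$ shows that $\rho$ is within the factor $\sqrt{\omega(0)}$ of $|\cdot|$. Hence $\mathcal N_\omega(X)$ is compact and metrisable under pointwise convergence. A property is *typical* if it holds on a residual subset.

For $\omega(t)=1+\epsilon\log(e^4+t)$, all members of $\mathcal N_\omega(X)$ are $p$-uniformly convex and $q$-uniformly smooth for all $p>2>q>1$. For small $\epsilon$ they are as close to $|\cdot|$ as we wish.

For every gauge, (2) implies that $\phi$ is differentiable, with $J=\nabla\phi$. By convexity,
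$$2\Delta_{v/2}\phi(x+v/2)\le V(Jx,x+v)\le2\Delta_v\phi(x),\qquad 2\langle Jy-Jx,v\rangle\le V(Jx,y+v).$$
So on each bounded set there is $\kappa>0$ such that

$$\kappa^{-1}|x-y|^{9/4}\le V(Jx,y)\le\kappa|x-y|^{7/4},\qquad|Jx-Jy|\le\kappa|x-y|^{3/4}.\tag{3}$$

The constant is uniform over $\mathcal N_\omega(X)$. In particular, convergence of norms on $F_n$ implies locally uniform convergence of their duality mappings. We also use the identity

$$V(Jx,y)=(\|y\|-\|x\|)^2+2\|x\|\big(\|y\|-d\rho_x(y)\big),\qquad x\ne0,\tag{4}$$

in which both terms are nonnegative.

A norm on $F_n$ is *tame* if $\phi$ is $C^\infty$ with positive definite Hessian off the origin, and (2) holds with $\gamma\omega$ in place of $\omega$ for some $\gamma<1$. We extend a norm from $F_n$ to $X$ by the formula $\phi(Px)+|x-Px|^2/2$, where $P$ is the orthogonal projection onto $F_n$.

**Lemma 2.** *Extension maps $\mathcal N_\omega(F_n)$ continuously into $\mathcal N_\omega(X)$. The extensions of tame norms are dense. If $X=\ell_2$, we may require $n$ to be as large as we like.*

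*Proof.* Inequality (2) bounds $\Delta_v\phi(x)-|v|^2$ above by $|v|^2(\omega-1)$ and below by $-|v|^2(1-1/\omega)$, where $\omega=\omega(|x|/|v|)$. The absolute values of both bounds are nondecreasing in $|x|$ and in $|v|$. This gives the first assertion.

For density, restrict a given norm to $F_n$. Average $\phi$ over $SO(n)$ against a smooth density concentrated near the identity. This preserves (2) and makes $\phi$ smooth off the origin. Then $(1-s)\phi+s|\cdot|^2/2$ defines a tame norm for $0<s<1$. □

Let $\pi_S(x^*)$ be the generalised projection, that is, the set of minimisers of $V(x^*,\cdot)$ on $S$. Results like the next lemma are studied in [12]. We prove the form that we need.

**Lemma 3.** *Let $\rho\in\mathcal N_\omega(X)$ and let the closed set $S$ satisfy (1). Then $\pi_S$ is single-valued and continuous on a neighbourhood of $J(S)$, and $x^*-J\pi_S(x^*)\in N^\pi(S;\pi_S(x^*))$ there. If $y\in S$, $\nu\in N^\pi(S;y)$ and $\|\nu\|\le r/2$, then*

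$$V(Jy+\nu,z)-V(Jy+\nu,y)\ge\tfrac12V(Jy,z),\qquad\forall z\in S.\tag{5}$$

*Proof.* The left side of (5) equals $V(Jy,z)-2\langle\nu,z-y\rangle$. This gives (5) and the assertion about normals.

Let $x\in S$ and $y\in\pi_S(x^*)$. Then $V(Jx,y)\le2\langle x^*-Jx,y-x\rangle$, so $y\to x$ as $x^*\to Jx$. For $x_1^*,x_2^*$ near $Jx$ and $y_i\in\pi_S(x_i^*)$, inequality (5) therefore applies and yields
$$V(Jy_1,y_2)\le4\langle x_1^*-x_2^*,y_1-y_2\rangle.$$
By (3), $\pi_S$ is Hölder continuous on its domain near $Jx$. Stegall's variational principle [13] shows that $\|\cdot\|^2-2x^*$ attains its minimum on $S$ for a dense set of $x^*$. By completeness, the domain contains a neighbourhood of $Jx$. □

**Proposition 4.** *Let $\rho\in\mathcal N_\omega(X)$.*

(1) *If $X=\mathbf R^n$, a uniformly V-prox-regular compact topological $k$-manifold $M$ is a $C^1$ submanifold.*

(2) *A closed $C^1$ submanifold $M$ of finite codimension is uniformly V-prox-regular if and only if, for some integer $C\ge1$,*

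$$\operatorname{dist}(y-x,T_xM)\le C\,V(Jx,y),\qquad\forall x,y\in M.\tag{$V_C$}$$

*In that case $N^\pi(M;x)=(T_xM)^\perp$.*

*Proof.* (1) By Lemma 3, for small $s>0$ the set
$$U=\{Jy+\nu:\ y\in M,\ \nu\in N^\pi(M;y),\ |\nu|<s\}$$
is open. Shrinking $\nu$ retracts $U$ onto $J(M)$ along the fibres of $\pi_M$. The fibre over $x$ is homeomorphic to the closed convex cone $N^\pi(M;x)$. Alexander duality gives
$$H_i(M,M\setminus\{x\})\cong H_i(U,U\setminus\pi_M^{-1}(x))\cong H_c^{n-i}(N^\pi(M;x)).$$
A closed convex cone that is not a subspace is homeomorphic to a closed half-space, whose compactly supported cohomology vanishes. Hence $N^\pi(M;x)$ is a subspace of dimension $n-k$.

These subspaces have closed graph by inequality (1), so their orthogonal complements $T_x$ vary continuously. Moreover, $\operatorname{dist}(z-y,T_y)=O(|z-y|^{7/4})$ on $M$. Thus the projection of $M$ to $T_x$ is bi-Lipschitz near $x$. It is open by invariance of domain, and its inverse is $C^1$.

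(2) By (3), $N^\pi(M;x)\subset Z:=(T_xM)^\perp$, so $(V_C)$ implies (1). For the converse it suffices to approximate each unit vector of $Z$ by unit V-proximal normals at points tending to $x$, and then pass to the limit in (1).

For a unit vector $e\in Z$ and small $t>0$, put
$$z=x+te\notin M,\qquad y=\pi_M(Jz),\qquad\nu=Jz-Jy\ne0.$$
By (5), $V(Jy,x)\le2V(Jz,x)=o(t)$. Since $\langle\nu,z-y\rangle\ge0$, inequality (1) gives
$$t\langle\nu,e\rangle\ge-\langle\nu,x-y\rangle\ge-o(t)|\nu|.$$
Also $\nu/|\nu|$ is within $o(1)$ of $Z$, because $\nu\perp T_yM$. These estimates are uniform in $e$. Send $e$ to the normalised projection of $\nu$ on $Z$. This continuous self-map of the unit sphere of $Z$ never sends $e$ to $-e$. It is therefore homotopic to the identity, and hence onto. Now let $t\to0$. □

For an orthogonal projection $Q$ of finite rank and $z\in QX$, we write $\|z\|_Q=\min\{\|x\|:Qx=z\}$.

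**Definition 5.** A *manifold of revolution* is a set of one of the following forms, where $Q$ is an orthogonal projection of finite rank with $\dim\ker Q\ge2$.

(a) $\{x:\ Qx=z,\ \|x\|=t\}$, where $\|z\|_Q<t$.

(b) $\{x:\ \|x\|\in I,\ Qx=c(\|x\|)\}$. Here $I=[a,b]$ or $[a,\infty)$ with $0\le a<b$, and $c:I\to QX$ is locally $C^{1,1}$. We require $\|c(t)\|_Q<t$ inside $I$ and $\|c(t)\|_Q=t$ at its endpoints.

In (b), each endpoint contributes a single point, which we call a *pole*. For the Hilbert norm, these sets are invariant under all rotations of $\ker Q$.

## 3. Main Results

The two theorems below are proved in Section 4.

**Theorem 6.** *Let $\omega$ be an unbounded gauge. For a typical norm in $\mathcal N_\omega(\mathbf R^n)$, every uniformly V-prox-regular set that is a compact connected topological manifold of dimension $k\ge1$ is homeomorphic to $S^k$.*

**Theorem 7.** *Let $\omega$ be an unbounded gauge and let $X=\mathbf R^n$ or $\ell_2$. For a typical norm in $\mathcal N_\omega(X)$, every closed connected uniformly V-prox-regular $C^1$ submanifold of finite codimension and of dimension at least three (possibly infinite) is a manifold of revolution.*

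If $\omega$ is bounded, then $V(Jx,y)$ is comparable to $|x-y|^2$, and every smooth torus is uniformly V-prox-regular. So the conclusion of Theorem 6 holds exactly for the unbounded gauges.

**Corollary 8.** *Let $\omega$ be an unbounded gauge. For a typical norm in $\mathcal N_\omega(\mathbf R^n)$, problem (NVP) has a solution whenever $T$ is continuous and $S$ is a compact connected uniformly V-prox-regular manifold of positive even dimension.*

*Proof.* By Theorem 6, $S$ has Euler characteristic $2$, so the tangential component of $T$ vanishes somewhere. Proposition 4 identifies such a point as a solution. □

The next proposition makes Theorem 7 an exact description for bounded manifolds avoiding the origin.

**Proposition 9.** *Let $\rho\in\mathcal N_\omega(X)$. Every set of the form (a) is uniformly V-prox-regular. A set $M$ of the form (b), with $I=[a,b]$ and $a>0$, is a uniformly V-prox-regular $C^1$ submanifold if and only if, for some $\gamma>0$,*

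$$\big|\zeta-\langle\zeta,c'(\|x\|)\rangle\nabla\rho(x)\big|\ge\gamma|\zeta|,\qquad\forall x\in M,\ \forall\zeta\in QX.\tag{6}$$

*Proof.* In case (a), identity (4) gives $|d\rho_x(y-x)|=V(Jx,y)/2t$. If $o$ has least norm in $Q^{-1}(z)$, then $d\rho_x(x-o)\ge t-\|o\|>0$. So the restrictions of the $d\rho_x$ to $\ker Q$ are bounded away from zero, and $(V_C)$ follows.

In case (b), extend $c$ to a $C^{1,1}$ map on $\mathbf R$ and put $\Gamma(x)=Qx-c(\|x\|)$. Condition (6) says that $D\Gamma$ is uniformly onto $QX$ along $M$. If it holds, $\Gamma^{-1}(0)$ is a manifold near $M$. It coincides with $M$ near a pole, because a punctured neighbourhood of the pole in $\Gamma^{-1}(0)$ is connected and misses the level of the pole. For $x,y\in M$, with $t=\|x\|$ and $s=\|y\|$,
$$D\Gamma(x)(y-x)=\big[c(s)-c(t)-c'(t)(s-t)\big]+c'(t)\big(s-d\rho_x(y)\big).$$
This is $O(V(Jx,y))$ by (4), which proves $(V_C)$.

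Conversely, assume $(V_C)$. Let $\nu$ be the normal vector on the left of (6), at a point $x$ that is not a pole. Take $y\ne x$ in $M$ with $\|y\|=\|x\|=t$. Then $\langle\nu,y-x\rangle=\langle\zeta,c'(t)\rangle V(Jx,y)/2t$, so $|\langle\zeta,c'(t)\rangle|\le2bC|\nu|$. This gives (6), which extends to the poles by continuity. □

Domains of full dimension are subject to no topological restriction.

**Proposition 10.** *For every gauge $\omega$ and every norm in $\mathcal N_\omega(\mathbf R^n)$, each compact domain $D$ with smooth boundary is homeomorphic to a uniformly V-prox-regular set.*

*Proof.* Write $D=\{f\le0\}$, where $f$ is smooth and $0$ is a regular value. Let $B$ be a closed ball containing $D$ in its interior, and put
$$f_j(x)=\max_{z\in B}\{f(z)+\langle\nabla f(z),x-z\rangle-jV(Jz,x)\}.$$
Then $f_j+j\|\cdot\|^2$ is convex. For $x\in B$, a maximiser $z$ satisfies $jV(Jz,x)=O(|x-z|^2)$. By (3), $|x-z|=O(j^{-4})$ and $j|Jx-Jz|=O(j^{-2})$. Hence $f_j-f$ and its Lipschitz constant tend to zero on $B$.

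For large $j$, the boundary of $D_j=\{x\in B:f_j(x)\le0\}$ is therefore a graph over $\partial D$ in a collar, and $D_j$ is homeomorphic to $D$. At $x\in\partial D_j$ the subgradients $\xi$ of $f_j$ are bounded away from zero. Each V-proximal normal at $x$ is a nonnegative multiple of one of them, since it is nonpositive on every descent direction of $f_j$. Convexity gives $\langle\xi,y-x\rangle\le jV(Jx,y)$ for $y\in D_j$, and (1) follows. □

## 4. Rigidity Analysis

We perturb a tame norm by a fine polyhedral pattern which is rigid on most of *every* flat. This forces a linear condition on the second fundamental form of every limit of V-prox-regular manifolds. We then integrate that condition.

Given integers $d$ and $L$, identify $p,p'\in\mathbf Z^d$ when $p'\equiv\pm p\pmod L$. Assign algebraically independent weights $w_p\in[0,1]$ to the resulting classes, and put

$$\Theta(y)=\max_{p\in\mathbf Z^d}\Big\{\langle p,y\rangle-\tfrac12|p|^2+w_p\Big\}=\tfrac12|y|^2+\theta(y).\tag{7}$$

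The function $\theta$ is even, Lipschitz and $L\mathbf Z^d$-periodic, and $-d/8\le\theta\le1$. If $p$ is *active* at $y$, that is, attains the maximum, then $|y-p|\le R:=\sqrt{d+2}$.

**Lemma 11.** *Let $d,k\ge2$, $A\ge1$ and $\epsilon>0$. There are $L$ and a smooth compactly supported probability density $\chi$ on $\mathbf R^k$ with the following property. Assume that*

(1) *$\Lambda:\mathbf R^k\to\mathbf R^d$ is affine, and its linear part $\Lambda_0$ has norm at most $A$ and second largest singular value at least $1/A$;*

(2) *$0<\alpha\le A$, and $\tau$ is a linear functional on $\mathbf R^k$ of norm at most $A$;*

(3) *both functions $\alpha\,\Theta\circ\Lambda+\tau^2/2\pm\Psi$ are convex on $\mathbf R^k$.*

*Then $\int\Psi\,D^2\chi$ lies within $\epsilon$ of the set of quadratic forms*
$$\mathcal K=\{\lambda\alpha|\Lambda_0\cdot|^2+\mu\tau^2:\ |\lambda|,|\mu|\le1\}.$$

*Proof.* We shall choose $\ell>2RA$, then $\ell'\ge2\ell$, and then $L$. Call $z$ *degenerate* if the vectors $\Lambda_0^*p$, indexed by the $p$ active at $\Lambda z$, are affinely dependent.

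*Step 1. The images under $\Lambda$ of the degenerate points of $B(0,2\ell')$ are covered by $2d(k+1)+1$ balls of radius $2R$.*

All relevant active points lie in the closed ball $\mathcal B$ with centre $\Lambda0$ and radius $2A\ell'+R$. Take $L>2\operatorname{diam}\mathcal B$. Then $\mathcal B+\mathcal B$ contains at most one point $p_0$ of $L\mathbf Z^d$; if it contains none, put $p_0=0$. Distinct lattice points of $\mathcal B$ can have equal weights only if their sum is $p_0$.

Consider degenerate points $z_1,\dots,z_s$ in $B(0,2\ell')$ such that the $2s$ points $\Lambda z_i$ and $p_0-\Lambda z_i$ are pairwise more than $2R$ apart. The lattice points active at the $\Lambda z_i$ then belong to pairwise distinct classes. Let $\mathbb F$ be the field generated by the $d(k+1)$ coefficients of $\Lambda$.

At each $z_i$ there are $c_p\in\mathbb F$, not all zero, with $\sum c_p=0$ and $\sum c_p\Lambda_0^*p=0$. Since the active expressions in (7) are equal,
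$$\sum c_pw_p=\sum c_p\big(\tfrac12|p|^2-\langle p,\Lambda0\rangle\big)\in\mathbb F.$$
These $s$ relations involve disjoint sets of weights. If $s'$ weights are involved in all, then together with $\mathbb F$ they generate a field of transcendence degree at most $d(k+1)+s'-s$. This degree is at least $s'$, so $s\le d(k+1)$. For a maximal family, the balls centred at the points $\Lambda z_i$, $p_0-\Lambda z_i$ and $p_0/2$ give the cover.

*Step 2. If $B=B(z_0,2\ell)$ contains no degenerate point, then on $B(z_0,\ell)$*

$$\Psi=\lambda\alpha\,\Theta\circ\Lambda+g\circ\tau+\text{an affine function},\qquad|\lambda|\le1,\quad|g''|\le1.\tag{8}$$

Let $\Pi_p$ be the polyhedral cell of those $z$ for which $p$ is active at $\Lambda z$. Near each point of $B$ the cells are, in suitable affine coordinates, those of $\max(0,z_1,\dots,z_i)$ for some $i$. In particular, two cells that meet in $B$ share a wall of dimension $k-1$ there.

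On $\Pi_p\cap B$ both $\tau^2/2\pm\Psi$ are convex. Hence $\Psi$ is the sum of an affine function and $g_p\circ\tau$, with $|g_p''|\le1$. If $\tau=0$, take all $g_p=0$. By continuity of $\Psi$, the difference $g_p-g_{p'}$ is affine on the interval $\tau(\Pi_p\cap\Pi_{p'}\cap B)$. The slices $B\cap\{\tau=t\}$ are connected. So, for almost every $t$, the value $g_p''(t)$ is the same for all cells meeting the slice. We obtain one function $g$, with $|g''|\le1$, such that $\Psi-g\circ\tau$ is affine on every $\Pi_p\cap B$.

We now use the classical triangle argument for indecomposability [8]. Across a wall, the gradient of $\Psi-g\circ\tau$ jumps by $\lambda_{pp'}\alpha\Lambda_0^*(p-p')$, and $|\lambda_{pp'}|\le1$ by convexity. When three cells meet, the three jumps sum to zero. Affine independence then makes the three coefficients equal. Thus $\lambda$ is a well-defined, locally constant function on the union of the walls in $B$.

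It remains to join two wall points $z,z'\in B(z_0,\ell)$ through walls in $B$. After subdividing $[z,z']$, we may assume that both lie on the boundary of one cell $\Pi$. Let $P$ be the plane spanned by the first two singular directions of $\Lambda_0$. The sections of $\Pi$ parallel to $P$ have diameter at most $2RA$.

Push each point of $[z,z']$ as far as possible within $\Pi$ in a fixed direction of $P$. This gives a continuous path in $\partial\Pi$. Its initial point can be joined to $z$ in $\partial\Pi\cap(z+P)$, since this set is either convex or the boundary of a bounded convex polygon. The same holds at $z'$. All these paths stay within $2RA<\ell$ of the segment. This proves (8).

*Step 3. Averaging.* Let $\chi_\ell$ be a standard even mollifier supported in $B(0,\ell)$, and put $H=\Psi*D^2\chi_\ell$. Since $\theta$ is bounded independently of $L$,
$$(\Theta\circ\Lambda)*D^2\chi_\ell=\Lambda_0^*\Lambda_0+O(\ell^{-2}).$$
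Here and below the constants depend only on $d,k,A$. Assumption (3) gives $H=O(1)$ everywhere. By (8), $H(z_0)$ lies within $O(\ell^{-2})$ of $\mathcal K$ unless $B(z_0,2\ell)$ contains a degenerate point.

By Step 1, the exceptional $z_0\in B(0,\ell')$ project into a bounded number of discs of radius $O(\ell)$ in $P$. They form a proportion $O((\ell/\ell')^2)$ of the ball. Let $\chi$ be the convolution of $\chi_\ell$ with the uniform density on $B(0,\ell')$. As $\mathcal K$ is convex, the error is $O(\ell^{-2}+(\ell/\ell')^2)$, which can be made smaller than $\epsilon$. □

For a tame norm and $x\ne0$, put
$$h_x=D^2\phi(x)-d\rho_x^2=\rho(x)D^2\rho(x).$$
This form is positive semidefinite with kernel $\mathbf Rx$.

**Definition 12.** A $C^{1,1}$ submanifold $M\subset F_n$ is *$K$-quasi-umbilical* for a tame norm if, at almost every $x\ne0$ where $h_x$ has rank at least two on $T_xM$, the second fundamental form in each unit normal direction $\nu$ satisfies

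$$\mathrm{II}_\nu=\lambda h_x+\mu\,d\rho_x^2\quad\text{on }T_xM,\qquad|\lambda|,|\mu|\le K.\tag{9}$$

The rank condition is automatic when $\dim M\ge3$.

**Proposition 13.** *Let $\omega$ be unbounded. There is a residual set $\mathcal R\subset\mathcal N_\omega(X)$ with the following property. Let $\rho\in\mathcal R$, and let $\Sigma$ be a closed Euclidean ball of dimension at least three or a compact connected smooth surface. Let $f:\Sigma\to F_n$ be a $C^{1,3/4}$ embedding whose image satisfies $(V_C)$. Then there are tame norms $\rho_j\to\rho|_{F_n}$ and embeddings $f_j:\Sigma\to F_n$, converging to $f$ in $C^1$, such that $f_j(\operatorname{int}\Sigma)$ is $3C$-quasi-umbilical for $\rho_j$.*

*Proof. Step 1. Choice of $\mathcal R$.* We follow Fort's argument [14]. Fix $\Sigma$ with a Riemannian metric, and fix integers $n,C,s$. Let $\mathcal E$ be the set of maps $f:\Sigma\to F_n$ with $\|f\|_{C^{1,3/4}}\le s$ and $|f(u)-f(v)|\ge\operatorname{dist}(u,v)/s$. It is compact in $C^1$.

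Let $O$ run through a countable base of closed neighbourhoods in $\mathcal E$. Let $\mathcal F_O$ be the set of norms for which the image of some member of $O$ satisfies $(V_C)$. This set is closed, so its boundary is nowhere dense. Let $\mathcal R$ be the complement of all these boundaries, over the countably many choices made.

Let $\rho$ and $f$ be as in the statement, and let $O$ be a small basic neighbourhood of $f$. Then $\rho\in\operatorname{int}\mathcal F_O$. By Lemma 2, this interior contains, arbitrarily near $\rho$, the extension of a tame norm on some $F_{n'}\supset F_n$. From now on $\rho$ denotes that tame norm. It suffices to find a $3C$-quasi-umbilical member of $O$.

*Step 2. The perturbation.* The form $h/\rho^2$ is a Riemannian metric on the projective space of $F_{n'}$. By Nash's theorem [15], every compact smooth Riemannian manifold has a smooth isometric embedding in some $\mathbf R^d$. Thus there is a smooth, even, $0$-homogeneous map $\iota:F_{n'}\setminus\{0\}\to\mathbf R^d$ with
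$$h_x(v,v)=\rho(x)^2|D\iota(x)v|^2.$$

Fix $A$ and $\epsilon$, and take $\theta$ and $\chi$ from Lemma 11 with $k=\dim\Sigma$. Let $\theta_j$ be $1-1/j$ times an even mollification of $\theta$ at scale $1/j$. Then $I+D^2\theta_j\ge I/j$. Put

$$\phi_j=\phi+\delta_j^2\rho^2\,\theta_j(\iota/\delta_j).\tag{10}$$

This function is even and $2$-homogeneous, and
$$D^2\phi_j=d\rho^2+\rho^2\big(I+D^2\theta_j(\iota/\delta_j)\big)[D\iota,D\iota]+O(\delta_j).$$
For small $\delta_j$ we get $\kappa_j^{-1}I\le D^2\phi_j\le\kappa_jI$, with $\kappa_j$ independent of $\delta_j$.

Since $\omega$ is unbounded, there is $t_j$ with $\omega(t_j)\ge\kappa_j$. Hence $\phi_j$ satisfies (2) when $|x|\ge t_j|v|$. When $|x|\le t_j|v|$, we have $\Delta_v(\phi_j-\phi)(x)=O(\delta_j^2(1+t_j)^2|v|^2)$. Tameness then gives (2) if $\delta_j$ is small enough.

We choose such $\delta_j\to0$. The resulting norms converge to $\rho$, so their extensions eventually belong to $\mathcal F_O$. Take corresponding embeddings in $O$ and pass to a convergent subsequence. Denote its limit by $f^{A,\epsilon}\in O$. Its image satisfies $(V_C)$ for $\rho$. Since $V(Jx,y)=O(|x-y|^2)$ for a tame norm, this image is $C^{1,1}$ in its interior.

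*Step 3. Blow-up.* Write pieces of the converging manifolds as graphs $x_j(u)=u+\psi_j(u)$ over a ball in a $k$-dimensional subspace $T$. Here $\psi_j$ takes values in $T^\perp$, $|D\psi_j|\le1$, and $\psi_j\to\psi$ in $C^1$. Put $x(u)=u+\psi(u)$. Suppose that, throughout the ball, the quantities
$$\alpha=\rho(x(u))^2,\qquad\Lambda_0=D(\iota\circ x)(u),\qquad\tau=D(\rho\circ x)(u)$$
obey the bounds of Lemma 11. Let $\mathcal K(u)$ be the corresponding set of forms. We claim that, for $|\zeta|\le1$,

$$\operatorname{dist}\Big(\tfrac1{3C}D^2\langle\zeta,\psi\rangle(u),\,\mathcal K(u)\Big)\le\epsilon\quad\text{for almost every }u.\tag{11}$$

Let $V_j$ and $J_j$ correspond to $\phi_j$. Let $u_j\to u_0$ in the ball, and put
$$R_j(v,u)=\psi_j(v)-\psi_j(u)-D\psi_j(u)(v-u),\qquad G_j(u)=\tfrac12V_j(J_jx_j(u_j),x_j(u)).$$
By $(V_C)$ and the slope bound, $|R_j(v,u)|\le\sqrt2\,C\,V_j(J_jx_j(u),x_j(v))$. Direct calculation gives
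$$\begin{aligned}G_j(v)-G_j(u)-DG_j(u)(v-u)={}&\tfrac12V_j(J_jx_j(u),x_j(v))\\&+\langle J_jx_j(u)-J_jx_j(u_j),R_j(v,u)\rangle.\end{aligned}$$
By (3), the right side is at least $|R_j(v,u)|/3C$ when $u$ is in a small fixed neighbourhood of $u_0$ and $j$ is large. Define
$$\widehat G_j(z)=\delta_j^{-2}G_j(u_j+\delta_jz),\qquad\Psi_j(z)=\frac{\langle\zeta,R_j(u_j+\delta_jz,u_j)\rangle}{3C\delta_j^2}.$$
Then $\widehat G_j\pm\Psi_j$ are nonnegative and convex on balls exhausting $T$.

We have $x_j(u_j+\delta_jz)-x_j(u_j)=\delta_j(Dx(u_0)z+o(1))$, locally uniformly in $z$. Along a subsequence, $\iota(x_j(u_j))/\delta_j$ converges modulo $L\mathbf Z^d$ to some $y_0$. Put $\Lambda z=y_0+\Lambda_0z$, with all quantities evaluated at $u_0$.

The term $\phi$ in (10) contributes $(\tau(z)^2+\alpha|\Lambda_0z|^2)/2+o(1)$ to $\widehat G_j$. The $\theta_j$ are uniformly Lipschitz and converge uniformly to $\theta$. So the other term contributes $\alpha\theta(\Lambda z)+o(1)$, plus an affine function with bounded coefficients. Along a further subsequence, locally uniformly,
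$$\widehat G_j\to\alpha\,\Theta\circ\Lambda+\tau^2/2+\text{an affine function},\qquad\Psi_j\to\Psi.$$
Lemma 11 applies to $\Psi$.

Now $\int\Psi_jD^2\chi$ is the Hessian at $u_j$ of the function
$$u\mapsto\frac1{3C}\int\langle\zeta,\psi_j(u+\delta_jz)\rangle\chi(z)\,dz.$$
The argument applies to every convergent sequence $u_j$ and every subsequence. Hence these Hessians lie within $\epsilon+o(1)$ of $\mathcal K(u)$, locally uniformly in $u$. They converge in distributions to $D^2\langle\zeta,\psi\rangle/3C$. Since $\mathcal K(u)$ is compact, convex and continuous in $u$, we obtain (11).

*Step 4. Conclusion.* A subsequence of the embeddings $f^{i,1/i}$ converges to some $f'\in O$. Its image again satisfies $(V_C)$, so it is $C^{1,1}$. Consider a nonzero interior point of this image where $h$ has rank at least two on the tangent space. In a fixed graph chart near that point, the bounds required in Step 3 hold with $A=i$ for all large $i$. Passing to the distributional limit in (11), for a countable dense set of $\zeta$, gives (9) with $K=3C$. □

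By (3), the graph maps of a $C^1$ manifold satisfying $(V_C)$ have Taylor remainders $O(|u-v|^{7/4})$. They are therefore locally $C^{1,3/4}$, as Proposition 13 requires.

### 4.1. Case 1: $M$ Has Dimension at Least Three

Let $M$ have codimension $m$. Call $x\in M\setminus\{0\}$ *regular* if $d\rho_x$ does not vanish on $T_xM$, and put $T'_x=T_xM\cap\ker d\rho_x$. We say that $M$ is *$K$-rotational* at a regular point $x$ if, for $y\in M$ near $x$,

$$Qy=c(\|y\|),\qquad\text{with }\ |c''|\le K(1+|c'|).\tag{12}$$

Here $Q$ is an orthogonal projection of rank $m$, and $c$ is a $C^{1,1}$ curve in its range.

In this situation the level set of $\rho|_M$ through $x$ lies locally in $x+\ker Q$. By strict convexity, each of its chords $y-x\ne0$ satisfies $d\rho_x(y-x)<0$. Hence

$$\ker Q=T'_x\oplus\mathbf R(y-x).\tag{13}$$

It follows that $(Q,d\rho_x)$ is onto $QX\times\mathbf R$. The equation in (12) therefore defines $M$ near $x$, and
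$$T_xM=\ker\big(Q-c'(\|x\|)\,d\rho_x\big).$$
By (13), $Q$ and the germ of $c$ are uniquely determined. In particular, suppose $M$ is $K$-rotational throughout a chart $\xi(s,t)$ with $\|\xi(s,t)\|=t$, defined on the product of a ball and an interval. Then one pair $(Q,c)$ serves the whole chart.

The next lemma is a variant of the classical fact that totally umbilical submanifolds are spherical.

**Lemma 14.** *Let $M\subset F_n$ be $K$-quasi-umbilical for a tame norm, and let $k=\dim M$.*

(1) *If $k\ge3$, then $M$ is $K\sqrt{\omega(0)}$-rotational at each regular point.*

(2) *If $k=2$ and $\rho$ is constant on $M$, then $M$ lies locally in a three-dimensional affine subspace.*

*Proof.* (1) Near a regular point $x_0$, choose a linear map $\sigma:F_n\to\mathbf R^{k-1}$ such that $(\sigma,\rho)$ is a chart of $M$. Let $\xi(s,t)$ be its inverse. Put $\xi_i=\partial\xi/\partial s_i$ and $\alpha_i=h(\xi_i,d\xi)$.

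Since $d\rho(\xi_i)=0$, equation (9) shows that the normal component of $d\xi_i$ is $\alpha_i$ times a bounded vector independent of $i$. Moreover, $\sigma(d\xi_i)=0$ and $d\rho(d\xi_i)=-\alpha_i/t$. These three quantities determine $d\xi_i$. Therefore, almost everywhere,
$$d\xi_i=b\,\alpha_i,\qquad d\rho(b)=-1/t,$$
where $b$ is a bounded vector function independent of $i$.

Put $p_i=-d\rho_{x_0}(\xi_i)$ and $\beta=-d\rho_{x_0}(b)$, so that $dp_i=\beta\alpha_i$. Near $x_0$, $\beta$ is close to $1/\|x_0\|$, and the matrix $h(\xi_i,\xi_j)$ is continuous and positive definite. So the derivative of the Lipschitz map $(p,t)$ is almost everywhere close to a fixed invertible matrix. Thus $(p,t)$ are bi-Lipschitz coordinates.

In these coordinates, $d\xi_i=(b/\beta)\,dp_i$. On a box, $\xi_i$ therefore depends only on $p_i$. Hence $b/\beta$ is a function of $p_1$ alone and also of $p_2$ alone, so it is a constant $b_0$. All the $\xi_i$ lie in the fixed $k$-dimensional space spanned by $b_0$ and $T'_{x_0}$. If $Q$ is the orthogonal projection with this kernel, then $Q\xi(s,t)=c(t)$.

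For $\zeta$ in the range of $Q$, the vector $\nu=\zeta-\langle\zeta,c'\rangle\nabla\rho$ is normal. Differentiating $Q\xi=c(t)$ and $\rho(\xi)=t$ twice gives
$$\mathrm{II}_\nu=t^{-1}\langle\zeta,c'\rangle h+\langle\zeta,c''\rangle\,d\rho^2.$$
The forms $h$ and $d\rho^2$ are independent on the tangent space, so $|\langle\zeta,c''\rangle|\le K|\nu|$. Since $|\nabla\rho|\le\sqrt{\omega(0)}$, the asserted bound follows.

(2) Use a linear chart $\sigma:M\to\mathbf R^2$ and repeat the argument with $t$ fixed. Both $\xi_1$ and $\xi_2$ lie in a fixed three-dimensional space. □

**Proposition 15.** *Let $\rho\in\mathcal R$. Let $M\subset X$ be a $C^1$ submanifold, not necessarily closed, of finite codimension and dimension at least three. If $M$ satisfies $(V_C)$, then it is $6C\sqrt{\omega(0)}$-rotational at each regular point.*

*Proof.* First consider a submanifold of some $F_n$, with codimension taken in $F_n$. Apply Proposition 13 to a small ball around a regular point. The approximating manifolds have product charts $\xi_j$ on a fixed domain, with $\rho_j(\xi_j(s,t))=t$, converging in $C^1$ to such a chart $\xi$ of $M$. Lemma 14 gives $Q_j\xi_j=c_j(t)$. Along a subsequence, $Q_j\to Q$ and $c_j\to c$ in $C^1$. So (12) holds with $K=3C\sqrt{\omega(0)}$.

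Now let $X=\ell_2$ and let $x$ be regular. Choose an $(m+1)$-dimensional space $Y$ which is close to $(T'_x)^\perp$ and contained in some $F_{n_0}$. Projection onto $Y^\perp$, together with $\rho$, is a chart of $M$ near $x$. Its inverse satisfies $\xi(s,t)\in s+Y$.

For large $n$, the points of this chart with $s\in F_n$ form a manifold $M_n$ of codimension $m$ in $F_n$, all of whose points are regular. On a small chart, the normal spaces of $M$ are close to a fixed subspace $Z\subset Y$. Each $v\in F_n$ is then the sum of a vector in $T_yM\cap F_n$ and a vector in $Z$ of length at most $2\operatorname{dist}(v,T_yM)$. So $M_n$ satisfies $(V_{2C})$, and the first part gives $Q_n\xi=c_n(t)$ on $M_n$.

Fix a point $y=\xi(s_0,t_0)$ and a nonzero chord $b$ of its level set, starting at $y$, in one of the $M_n$. By (13), for all larger $n$ the kernel of $Q_n$ in $F_n$ is $(T'_y\cap F_n)\oplus\mathbf Rb$. These spaces increase, and their union is dense in $E=T'_y\oplus\mathbf Rb$, which has codimension $m$.

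Hence the $Q_n$, extended by zero, converge strongly to the orthogonal projection $Q$ with kernel $E$. The curves $c_n=Q_n\xi(s_0,\cdot)$ converge locally in $C^1$, and (12) follows by density. □

*Proof of Theorem 7.* Let $\rho\in\mathcal R$. By Proposition 4, $M$ satisfies $(V_C)$ for some $C$.

Suppose first that $M$ has no regular point. Since $M\setminus\{0\}$ is connected, $\rho$ is constant on $M$. After scaling we may assume that its value is $1$. Every point of the cone $\widehat M=\{sx:x\in M,\ 1/2<s<2\}$ is regular. The identity
$$V(J(sx),s'y)=(s-s')^2+ss'V(Jx,y),\qquad x,y\in M,$$
shows that $\widehat M$ satisfies $(V_{2C})$. By Proposition 15, $M$ coincides locally with a set of the form (a). By uniqueness and connectedness, this set is the same at all points. It is connected and $M$ is open and closed in it, so the two are equal.

Suppose now that $M$ has a regular point, with data $(Q,c)$. Put
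$$\Sigma_t=\{x:\ Qx=c(t),\ \|x\|=t\}.$$
If $\|c(t)\|_Q<t$, this set is connected and $(Q,d\rho)$ is onto along it.

We use the following observation. Let $x$ be a limit of regular points with projection $Q$ whose slopes $c'$ converge to $v$, and assume that $(Q,d\rho_x)$ is onto. Then $x\in M$ and $T_xM=\ker(Q-v\,d\rho_x)$. This kernel contains a vector on which $d\rho_x=1$, so $x$ is regular. By Proposition 15 and uniqueness, its projection is $Q$ and its slope is $v$.

Consequently, the regular points of $M$ with projection $Q$ and slope $c'(t)$ form an open and closed subset of $\Sigma_t$. So the whole of $\Sigma_t$ lies in $M$ as soon as it contains one such point.

Extend $c$ to a maximal open interval on which $\|c(t)\|_Q<t$, $\Sigma_t\subset M$, and the differential inequality given by Proposition 15 holds. The union $M'$ of these $\Sigma_t$ is a submanifold of codimension $m$, so it is open in $M$. By Gronwall's inequality, $c$ is $C^{1,1}$ up to each finite endpoint $t_1$.

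Suppose that $\|c(t_1)\|_Q<t_1$. Then every point of $\Sigma_{t_1}$ is a limit of points of $M'$, and is regular by the observation. Proposition 15 at such a point extends $c$, contrary to maximality. Therefore $\|c(t_1)\|_Q=t_1$. By uniform convexity, $\Sigma_t$ shrinks to a pole as $t\to t_1$, and this pole belongs to $M$.

Finally, $M'$ is open and closed in the complement of the poles in $M$. That complement is connected, so it equals $M'$. Thus $M$ has the form (b). □

### 4.2. Case 2: $M$ Is a Compact Surface

Here the level sets of the norm are curves, and Lemma 14(1) is not available. We count indices instead, in the manner of Hopf [16].

**Proposition 16.** *A compact connected surface $M\subset F_n$ that is $K$-quasi-umbilical for a tame norm is homeomorphic to $S^2$.*

*Proof.* On $M\setminus\{0\}$, let $g$ be the locally Lipschitz metric induced by $D^2\phi$. Let $\eta$ be the $g$-gradient of $\phi|_M$.

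At a zero $x_0$ of $\eta$, the tangent plane lies in $\ker d\rho_{x_0}$, so $h$ has rank two on $TM$ nearby. In a graph chart $x(u)=u+\psi(u)$ we have
$$D^2(\phi\circ x)=g+\langle Jx,D^2\psi\rangle.$$
On $TM$ we have $h=g-d\rho^2$ and $|d\rho|=O(|\eta|)$. So (9) gives $D^2(\phi\circ x)=\beta g+O(|\eta|)$ for a real function $\beta$. Differentiating $\eta=g^{-1}\nabla(\phi\circ x)$, we obtain, almost everywhere,
$$D\eta=\beta I+O(|\eta|).$$
Identify the chart with a disc in $\mathbf C$. Then $|\bar\partial\eta|=O(|\eta|)$.

The similarity principle [17] states that a Lipschitz function satisfying this inequality is locally $e^s$ times a holomorphic function, with $s$ continuous. Hence either $\eta$ vanishes on the whole connected set $M\setminus\{0\}$, or all its zeros are isolated and have positive index.

In the first case $\rho$ is constant on $M$. By Lemma 14(2), $M$ is locally an open piece of the section of a sphere by a three-dimensional affine space. Strict convexity makes this affine space unique. So $M$ is the entire section, which is homeomorphic to $S^2$.

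In the second case, suppose that $0\in M$. On a punctured neighbourhood of $0$, $d\phi$ is positive on the radial field of a graph chart, and therefore also on $\eta$. So $0$ is an isolated singularity of index one. Whether or not $0\in M$, there are thus finitely many singularities, all of positive index. They include a maximum and a minimum point of $\phi|_M$. By the Poincaré–Hopf theorem, the Euler characteristic of $M$ is at least $2$, so $M$ is a sphere. □

*Proof of Theorem 6.* Let $\rho\in\mathcal R$. By Proposition 4, $M$ is a $C^1$ submanifold satisfying $(V_C)$. The case $k=1$ is trivial.

If $k=2$, then $M$, being $C^{1,3/4}$, is the image of a smooth surface under a $C^{1,3/4}$ embedding. Propositions 13 and 16 show that this surface is a sphere.

If $k\ge3$, then $M$ is a manifold of revolution by Theorem 7. In case (a), it is the boundary of a convex body in an affine subspace. In case (b), project each level set radially from the point of least norm in $Q^{-1}(c(t))$. This identifies $M$ with the suspension of $S^{k-1}$. □

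*Remark 17.* For compact surfaces we have determined only the topological type, and we do not know whether they must be manifolds of revolution. Our theorems also do not cover submanifolds of infinite codimension in $\ell_2$.
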